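# Sharp Sensitivity in Primal Dual Continual Learning: Optimal Rates for Unequal Memory Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual continual learning measures the difficulty of each past task by an empirical dual variable and divides the replay buffer accordingly. The sensitivity theorem behind this method is governed by the smallest part of the buffer, so it is weakened by the allocation it motivates. We replace it with bounds that depend on the whole partition. Let task $k$ hold $n_k$ samples and have true multiplier $\tilde w_k$. For a $d$-dimensional class, the dimension enters the sensitivity error of the unmodified empirical dual only through $(d\sum_k\tilde w_k^2/n_k)^{1/2}$. For exp-concave losses this improves to $d\max_k\tilde w_k/n_k$. Neither bound needs a strongly concave dual function, and both allow the partition to depend on the data. We prove that no estimator improves either term, for any profile of multipliers and any partition that makes the term small. It follows that allocating memory in proportion to the multipliers is optimal, and that it removes the number of tasks from the leading term of the memory requirement.

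## 1 The Accuracy of Dual Variables Is a Memory Allocation Problem

A continual learner must fit a new task while limiting its loss on earlier ones. Elenter et al. (2023) impose these limits as constraints, estimate them from a replay buffer, and solve the resulting dual problem. Their main theorem shows that the empirical dual variables are approximate subgradients of the optimal value. On this basis they give more memory to tasks with larger dual variables.

That theorem charges the full complexity of the model to the task with the fewest samples. We show that complexity is charged only in proportion to the *true* multipliers, even when the partition is chosen adaptively (**Contribution 1**). For curved losses we obtain a fast rate, which turns the exponent $1/4$ of the original theorem into $1$ (**Contribution 2**). We then prove matching lower bounds and determine the minimax error as a function of the partition (**Contribution 3**).

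Fix the current task $t\ge2$ and write $L_k(\phi)=\mathbb E_{\mathfrak D_k}[\ell(\phi(x),y)]$. Predictions may be vectors. The unparametrized problem is
$$
\tilde P(\epsilon)=\min_{\phi\in\mathcal F}\ L_t(\phi)\quad\text{s.t.}\quad L_k(\phi)\le\epsilon_k,\quad k<t .
$$
The inclusion $-\lambda\in\partial_\omega\tilde P(\epsilon)$ means that
$$
\tilde P(\epsilon+\gamma)\ge\tilde P(\epsilon)-\langle\lambda,\gamma\rangle-\omega\qquad\text{for all }\gamma\in\mathbb R^{t-1},
$$
where infeasible problems have value $+\infty$. The learner has $n_k$ samples of task $k$ and a possibly non-convex model class $\mathcal F_\Theta$. We ask three questions. (i) How does $\omega$ depend on $n=(n_1,\dots,n_t)$? (ii) Which partition is best? (iii) Can another estimator do better?

Section 2 sets up the dual problem and recalls the known bounds. Section 3 answers the first two questions and Section 4 the third. Related work and proofs are in the appendix.

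## 2 Sensitivity in the Dual Domain

For $\lambda\in\mathbb R_+^{t-1}$ let
$$
\mathcal L(\phi,\lambda)=L_t(\phi)+\sum_{k<t}\lambda_k\big(L_k(\phi)-\epsilon_k\big).
$$
Let $\hat{\mathcal L}$ be the same expression with the empirical risks $\hat L_k$. The two dual functions are
$$
\tilde g(\lambda)=\min_{\phi\in\mathcal F}\mathcal L(\phi,\lambda),\qquad \hat g(\lambda)=\inf_{f\in\mathcal F_\Theta}\hat{\mathcal L}(f,\lambda).
$$

**Assumption 1.** The class $\mathcal F$ is convex and compact, and the risks are continuous on it. The loss is convex in the prediction and takes values in $[0,B]$ on $\mathcal F$. Some element of $\mathcal F$ is strictly feasible.

**Assumption 2.** We have $\mathcal F_\Theta\subseteq\mathcal F$. For each $\phi\in\mathcal F$ there is $f\in\mathcal F_\Theta$ with $L_k(f)\le L_k(\phi)+M\nu$ for all $k\le t$.

Assumption 2 is the consequence of $\nu$-universality and $M$-Lipschitz risks that Elenter et al. (2023) use. We have made boundedness of the loss explicit, and we do the same for the sampling model.

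**Assumption 3.** The tasks generate independent i.i.d. streams, and $\hat L_k$ averages the first $n_k\ge1$ samples of stream $k$. The vector $n$ may depend arbitrarily on the data, subject to $\sum_kn_k\le N$ for a fixed $N$.

This covers buffers that shrink by adaptively chosen amounts and evict samples in a random order. It does not cover loss-based selection of individual samples.

By Assumption 1, strong duality holds. Fix a primal solution $\tilde\phi$ and any maximizer $\tilde\lambda$ of $\tilde g$. Then $\tilde\phi$ minimizes $\mathcal L(\cdot,\tilde\lambda)$, with value $\tilde P(\epsilon)$. The symbol $\lambda^\star$ denotes any maximizer of $\hat g$. We give the current task weight one and write
$$
w=(\lambda,1),\qquad\tilde w=(\tilde\lambda,1),\qquad w^\star=(\lambda^\star,1).
$$
We also set $\Delta=\max\{\|\tilde\lambda\|_1,\|\lambda^\star\|_1\}$ and $n_{\min}=\min_kn_k$. Explicit rates use the hypothesis of the uniform convergence theorem invoked by Elenter et al. (2023).

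**Assumption 4.** The class $\mathcal F$ lies in the ball of radius $R$ of a $d$-dimensional normed space of functions, and $|\ell(\phi(x),y)-\ell(\psi(x),y)|\le M\|\phi-\psi\|$ on $\mathcal F$.

Suppose that $\tilde g$ is $\mu$-strongly concave between $\tilde\lambda$ and $\lambda^\star$. Theorem 1 of Elenter et al. (2023) states that $-\lambda^\star\in\partial_{\omega_0}\tilde P(\epsilon)$ with high probability, where
$$
\omega_0^2=\frac2\mu\big[M\nu\|w^\star\|_1+6\zeta(1+\Delta)\big]. \tag{1}
$$
Here $\zeta=\tilde O(\sqrt{d/n_{\min}})$ bounds $|\hat L_k-L_k|$ uniformly over $\mathcal F$ and $k$. Their proof establishes $\|\lambda^\star-\tilde\lambda\|_2\le\omega_0$. A classical fact lets us treat both conclusions at once.

**Proposition 1.** *Under Assumption 1, for $\lambda\ge0$ the least $\omega$ with $-\lambda\in\partial_\omega\tilde P(\epsilon)$ is*
$$
\omega(\lambda):=\tilde P(\epsilon)-\tilde g(\lambda).
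$$
*If $\tilde g$ is $\mu$-strongly concave between $\tilde\lambda$ and $\lambda$, then $\|\lambda-\tilde\lambda\|_2^2\le2\omega(\lambda)/\mu$.*

Uniform convergence then gives (Appendix A.2)
$$
\omega(\lambda^\star)\le M\nu\|w^\star\|_1+2\zeta(1+\Delta). \tag{2}
$$
Boero et al. (2026, Theorem 2) prove a curvature-free bound of this type for pointwise constraints. We therefore take (2) as the bound to beat. Like (1), it sees the partition only through $n_{\min}$, and so favors equal shares.

## 3 Sensitivity under Adaptive Memory Allocation

The partition enters our results through two quantities:
$$
\|w\|_n=\Big(\sum_{k=1}^t\frac{w_k^2}{n_k}\Big)^{1/2},\qquad [w]_n=\max_{k\le t}\frac{w_k}{n_k}.
$$
For $\delta\in(0,1)$ we put $\Lambda=t+2t\log N+\log(5/\delta)$. This number does not depend on the model class.

### 3.1 Complexity Is Charged Only at the True Multipliers

For deterministic $n$, define
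$$
\mathfrak C_n=\mathbb E\sup_{\phi\in\mathcal F}\sum_{k=1}^t\tilde w_k\big(L_k(\phi)-\hat L_k(\phi)\big).
$$
For a random partition, this function is evaluated at the realized $n$. Suprema are assumed measurable, which is automatic under Assumption 4.

> **Theorem 1.** Under Assumptions 1–3, with probability at least $1-\delta$, every maximizer $\lambda^\star$ of $\hat g$ satisfies
> $$
> \omega(\lambda^\star)\le M\nu\|w^\star\|_1+\mathfrak C_n+B\sqrt\Lambda\,\big(\|\tilde w\|_n+2\|w^\star\|_n\big).
> $$
> Under Assumption 4, $\mathfrak C_n\le C_0MR\sqrt d\,\|\tilde w\|_n$ for an absolute constant $C_0$.

A task with $\tilde\lambda_k=0$ does not appear in $\mathfrak C_n$. The number of samples it needs is therefore independent of the size of the class, although the learner is not told which tasks these are. Its buffer may be so small that the model interpolates it, in which case (1) and (2) give no vanishing bound.

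The reason is that overfitting can only *lower* $\hat g$. This is harmful at $\tilde\lambda$, but it cannot make a wrong multiplier look better. To bound $\hat g$ from above, it suffices to test finitely many predictors that cover the attainable risk vectors. These vectors lie in $\mathbb R^t$, whatever the class.

No dimension is hidden in $w^\star$. Suppose that some element of $\mathcal F$ meets every constraint with margin $s_0$, and that $M\nu+2B\sqrt{\Lambda/n_{\min}}\le s_0/2$. Then, on the event of Theorem 1, $\lambda^\star$ exists and $\Delta\le2B/s_0$ (Appendix A.4).

### 3.2 Curved Losses Give Fast Rates

Elenter et al. (2023) derive strong concavity of the dual for smooth, strongly convex losses, under a rank condition. Curvature of the loss also improves the statistical rate, and a weaker form of it suffices.

**Assumption 5.** The loss is differentiable in the prediction. There is $K\ge B$ such that, for all $\phi,\psi\in\mathcal F$ and all $(x,y)$, the number $A=\langle\nabla\ell(\psi(x),y),\phi(x)-\psi(x)\rangle$ satisfies
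$$
|A|\le K,\qquad\ell(\phi(x),y)-\ell(\psi(x),y)\ge A+A^2/K.
$$

This holds for bounded exp-concave losses with bounded gradients on a bounded convex set of predictions (Hazan et al., 2007, Lemma 3). Examples are the square loss with bounded labels and the cross-entropy with bounded logits.

> **Theorem 2.** Under Assumptions 1–5, with probability at least $1-\delta$, every maximizer $\lambda^\star$ of $\hat g$ satisfies
> $$
> \omega(\lambda^\star)\le3M\nu\|w^\star\|_1+16Kd\,[\tilde w]_n+32K\Lambda\big([\tilde w]_n+[w^\star]_n\big)+2B\sqrt\Lambda\,\|w^\star-\tilde w\|_n .
> $$
> If in addition $\tilde g$ is $\mu$-strongly concave between $\tilde\lambda$ and $\lambda^\star$, then
> $$
> \omega(\lambda^\star)\le6M\nu\|w^\star\|_1+32Kd\,[\tilde w]_n+\Big(128K(1+\Delta)+\frac{8B^2}\mu\Big)\frac\Lambda{n_{\min}} .
> $$

This improves the earlier bounds even with equal shares. Up to logarithms, the statistical part of $\omega$ decays as $n_{\min}^{-1}$, against $n_{\min}^{-1/4}$ in (1) and $n_{\min}^{-1/2}$ in (2). The statistical part of $\|\lambda^\star-\tilde\lambda\|_2$ decays as $n_{\min}^{-1/2}$ instead of $n_{\min}^{-1/4}$.

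### 3.3 Optimal Buffer Partition

Let $|\mathcal B|=\sum_{k<t}n_k$ and suppose $\tilde\lambda\ne0$. Write $\pi_k=n_k/|\mathcal B|$ and $p_k=\tilde\lambda_k/\|\tilde\lambda\|_1$. Then
$$
\|\tilde w\|_n^2=\frac1{n_t}+\frac{\|\tilde\lambda\|_1^2}{|\mathcal B|}\sum_{k<t}\frac{p_k^2}{\pi_k},\qquad
[\tilde w]_n=\max\Big\{\frac1{n_t},\ \frac{\|\tilde\lambda\|_1}{|\mathcal B|}\max_{k<t}\frac{p_k}{\pi_k}\Big\}. \tag{3}
$$
We have $\max_kp_k/\pi_k\ge\sum_kp_k^2/\pi_k\ge1$, with equality at $\pi=p$. Thus, ignoring integrality, both leading terms are minimized by proportional allocation. This is the rule that Elenter et al. (2023) proposed on heuristic grounds. Substituting (3) into the two theorems gives the following.

**Corollary 1.** *Suppose $n_t\ge|\mathcal B|$ and $n_k\ge\frac{|\mathcal B|}4\max\{p_k,1/t\}$ for $k<t$. With constants depending only on $B,M,R,K,\Delta$, the bounds of Theorem 1 (with Assumption 4) and Theorem 2 (with strong concavity) are respectively*
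$$
O\Big(\nu+\sqrt{\frac{d+t\Lambda}{|\mathcal B|}}\Big)\qquad\text{and}\qquad O\Big(\nu+\frac{d+(1+1/\mu)t\Lambda}{|\mathcal B|}\Big).
$$

The experiments of Elenter et al. (2023) use shares of the form $\frac12(\hat p_k+1/t)$, where $\hat p$ is a normalized empirical multiplier. Such shares meet the condition on $n_k$ whenever $p_k\le2(\hat p_k+1/t)$, so a rough forecast of $p$ suffices. Whether past multipliers provide one depends on the task sequence.

The table lists sufficient memory under these conditions, for $\nu=0$ and $\mu\le1$, with logarithms omitted.

| Bound | for $\omega(\lambda^\star)\le\omega$ | for $\Vert\lambda^\star-\tilde\lambda\Vert_2\le r$ |
|---|---|---|
| (1) | $td/(\mu^2\omega^4)$ | $td/(\mu^2r^4)$ |
| (2) | $td/\omega^2$ | $td/(\mu^2r^4)$ |
| Theorem 1 | $(d+t^2)/\omega^2$ | $(d+t^2)/(\mu^2r^4)$ |
| Theorem 2 | $(d+t^2/\mu)/\omega$ | $(d+t^2/\mu)/(\mu r^2)$ |

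## 4 Limits of Sensitivity Estimation

### 4.1 No Estimator Improves the Leading Terms

An *estimator* is any possibly randomized rule that sees the samples, $\ell$, $\mathcal F_\Theta$ and $\epsilon$, and returns $\hat\lambda\ge0$. It outputs only $t-1$ numbers, so one might hope that it can avoid the dimension $d$. It cannot, even if it knows every multiplier within a factor of two.

> **Theorem 3.** For every nonzero $\bar\lambda\in\mathbb R_+^{t-1}$ there are $\rho_0,c_1>0$, depending only on $\bar\lambda$ and $t$, with the following property. Let $\bar w=(\bar\lambda,1)$, let $d\ge\max\{2t,400\}$, and fix any partition $n$. Let $\rho$ be one of
> $$
> \text{(i) }\sqrt d\,\|\bar w\|_n,\qquad\text{(ii) }d\,[\bar w]_n,\qquad\text{(iii) }\nu\|\bar w\|_1,
> $$
> and suppose $0<\rho\le\rho_0$. For every estimator there is a problem satisfying Assumptions 1–4 with $(B,M,R)=(12,4,1)$, whose unique multiplier obeys $\bar\lambda/2\le\tilde\lambda\le2\bar\lambda$, and on which
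> $$
> \omega(\hat\lambda)\ge\frac{\rho}{10240}\quad\text{and}\quad\|\hat\lambda-\tilde\lambda\|_2\ge c_1\sqrt\rho
> $$
> with probability at least $3/8$.
>
> In cases (i) and (ii), $\mathcal F_\Theta=\mathcal F$. In cases (ii) and (iii), the loss is the square loss and Assumption 5 holds with $K=16$. In all cases $\tilde g$ is strongly concave on each bounded set, with a modulus independent of $d$, $n$ and $\nu$.

The constant in the bound on $\omega$ is absolute, so the dependence on the multipliers and the partition is sharp. Case (i) also shows that strong concavity of the dual alone cannot give the fast rate.

### 4.2 The Minimax Rate

For a fixed partition, a penalty removes the terms in $w^\star$ and the factor $\log N$ from Theorem 1.

**Proposition 2.** *Let Assumptions 1–4 hold with $n$ deterministic, and put $\kappa=2C_0MR\sqrt d+B\sqrt{2\log(5^t/\delta)}$. With probability at least $1-\delta$, the concave function $\hat g(\lambda)-M\nu\|w\|_1-\kappa\|w\|_n$ has a maximizer on $\mathbb R_+^{t-1}$, and every maximizer $\lambda^\circ$ satisfies*
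$$
\omega(\lambda^\circ)\le M\nu\|\tilde w\|_1+2\kappa\|\tilde w\|_n .
$$

Together with cases (i) and (iii) of Theorem 3, this determines the optimal error.

**Corollary 2.** *Fix $n$, $\bar\lambda\neq0$ and $d\ge\max\{2t,400\}$. Consider the problems that satisfy Assumptions 1–4 with $(B,M,R)=(12,4,1)$ and have a multiplier between $\bar\lambda/2$ and $2\bar\lambda$. The least $\omega$ that an estimator can guarantee on this class with probability $3/4$ is, up to absolute constants,*
$$
\nu\sum_{k=1}^t\bar w_k+\Big(d\sum_{k=1}^t\frac{\bar w_k^2}{n_k}\Big)^{1/2},
$$
*whenever this quantity is at most $\rho_0$.*

## 5 Conclusion

The accuracy of empirical dual variables depends on how well the memory partition matches the true multipliers. We determined the minimax error for convex losses and the optimal dimension term for exp-concave losses. Both are minimized by proportional allocation.

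We do not claim that the remainders involving $\Lambda$ are sharp, and (2) can be smaller than Theorem 1 when $d\lesssim\Lambda$. As in the original theorem, the results concern exact dual maximizers. Extending them to buffers filled by loss-based sample selection remains open.

## A Appendix

### A.1 Related Work

Chamon et al. (2023) bound the empirical duality gap of constrained learning, and Elenter et al. (2024) bound the effect of parametrization on multipliers and feasibility. Rahimi et al. (2026) study dual learning over universal kernel classes. The closest sensitivity results are those of Elenter et al. (2023) and Boero et al. (2026), which use a separate uniform convergence bound for each risk. Peng et al. (2026) allow data-dependent task weights in continual learning and study recovery of the predictor.

Several ideas used here are known. Minimizing $\sum_kw_k^2/n_k$ is the allocation problem of Neyman (1934). This quantity appears in the weighted generalization bounds of Mohri et al. (2019). Zhang et al. (2024) use concentration that is uniform over weights and adaptive sample counts, and Proposition 2 is a penalized form of such bounds. Guigues et al. (2017), among others, treat the upper and lower deviations of an empirical optimal value separately. Theorem 1 makes this asymmetry uniform over multipliers.

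Theorem 2 uses offset symmetrization (Liang et al., 2015), the contraction argument of Ledoux and Talagrand (1991), and the link between exp-concavity and variance bounds (Mehta, 2017). Fast rates are known for strongly convex–strongly concave empirical saddle points (Zhang et al., 2021). Our Lagrangian is linear in $\lambda$ and is minimized over a non-convex class. Theorem 3 combines Le Cam's method of two mixtures with the soft covering idea of Wyner (1975).

### A.2 Proof of Proposition 1 and of (2)

For $\lambda\ge0$, minimizing first over the $\gamma$ that make a given $\phi$ feasible yields
$$
\inf_\gamma\{\tilde P(\epsilon+\gamma)+\langle\lambda,\gamma\rangle\}=\inf_{\phi\in\mathcal F}\mathcal L(\phi,\lambda)=\tilde g(\lambda).
$$
This is the first claim. For $0<r<1$, optimality of $\tilde\lambda$ and strong concavity give
$$
\tilde g(\tilde\lambda)\ge(1-r)\tilde g(\tilde\lambda)+r\tilde g(\lambda)+\tfrac\mu2r(1-r)\|\lambda-\tilde\lambda\|_2^2.
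$$
Rearrange, divide by $r$, and let $r\to0$ to obtain the second claim.

Finally, uniform convergence and Assumption 2 give $\tilde g-\zeta\|w\|_1\le\hat g\le\tilde g+(M\nu+\zeta)\|w\|_1$. With $\hat g(\tilde\lambda)\le\hat g(\lambda^\star)$, this proves (2). ∎

### A.3 Witnesses and Concentration

Write $Z_k=\hat L_k-L_k$ and $Z=(Z_1,\dots,Z_t)$, so that $\hat{\mathcal L}(\phi,\lambda)=\mathcal L(\phi,\lambda)+\langle w,Z(\phi)\rangle$. For $v\in\mathbb R^t$ and $w\ge0$ we have
$$
|\langle v,Z\rangle|\le\|v\|_n\Big(\sum_kn_kZ_k^2\Big)^{1/2},\qquad\frac{\|w\|_1}N\le[w]_n\le\|w\|_n. \tag{4}
$$

**Lemma 1.** *There is a deterministic set $\mathcal W\subseteq\mathcal F_\Theta$ of size at most $N^t$ such that each $\phi\in\mathcal F$ has a witness $f\in\mathcal W$ with $L_k(f)\le L_k(\phi)+M\nu+B/N$ for all $k$. In particular, for every $\lambda\ge0$ some $f\in\mathcal W$ satisfies*
$$
\mathcal L(f,\lambda)-\tilde g(\lambda)\le M\nu\|w\|_1+B[w]_n. \tag{5}
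$$

**Proof.** Divide $[0,B]^t$ into $N^t$ cubes of side $B/N$. For each cube that contains the risk vector of an element of $\mathcal F_\Theta$, put one such element in $\mathcal W$. Assumption 2 gives the first claim. For (5), apply it to a minimizer of $\mathcal L(\cdot,\lambda)$ and use (4). ∎

Let $V_k(f)=\mathbb E_{\mathfrak D_k}\big(\ell(f(x),y)-\ell(\tilde\phi(x),y)\big)^2$.

**Lemma 2.** *Fix a deterministic $n$, a vector $v\in\mathbb R^t$, a predictor $f\in\mathcal F$, and numbers $K\ge B$ and $\alpha>0$. Each of the following holds with probability at least $1-e^{-\alpha}$.*

*(a) $\sup_\phi\langle v,Z(\phi)\rangle\le\mathbb E\sup_\phi\langle v,Z(\phi)\rangle+B\|v\|_n\sqrt{\alpha/2}$.*

*(b) $\sum_kn_kZ_k(f)^2\le B^2(t+\alpha)$.*

*(c) $\sum_kn_k\big(Z_k(f)-Z_k(\tilde\phi)-V_k(f)/(12K)\big)_+\le12K(t+\alpha)$.*

*Under Assumption 4, the expectation in (a) is at most $C_0MR\sqrt d\,\|v\|_n$.*

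**Proof.** (a) One sample of task $k$ changes the supremum by at most $B|v_k|/n_k$, so McDiarmid's inequality applies.

Under Assumption 4, Hoeffding's lemma shows that the centered process $\langle v,Z(\phi)\rangle$ has sub-Gaussian increments with variance proxy $M^2\|v\|_n^2\|\phi-\psi\|^2$. The class has an $r$-net of size at most $(1+2R/r)^d$. Dudley's inequality bounds the expected supremum by an absolute constant times
$$
M\|v\|_n\int_0^{2R}\sqrt{d\log(1+2R/r)}\,dr,
$$
which has the stated order.

(b) Let $Y=\sqrt{n_k}Z_k(f)/B$, so that $\mathbb Ee^{rY}\le e^{r^2/8}$ for all $r$. With an independent standard Gaussian $G$,
$$
\mathbb Ee^{Y^2}=\mathbb Ee^{\sqrt2GY}\le\mathbb Ee^{G^2/4}=\sqrt2.
$$
Multiply over the independent tasks and apply Markov's inequality.

(c) Put $\beta=1/(12K)$ and $Y_k=Z_k(f)-Z_k(\tilde\phi)-\beta V_k(f)$. Loss differences lie in $[-B,B]$, and $e^r\le1+r+r^2$ for $|r|\le1$. Hence $\mathbb Ee^{\beta n_kY_k}\le1$, and so $\mathbb Ee^{\beta n_k(Y_k)_+}\le2$. Multiply over tasks and apply Markov's inequality. ∎

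### A.4 Proof of Theorem 1

Take $\alpha=\Lambda-t=\log(5N^{2t}/\delta)$. For each of the at most $N^t$ deterministic partitions, apply Lemma 2(a) to $v=-\tilde w$ and Lemma 2(b) to each $f\in\mathcal W$. All these events hold together with probability at least $1-\delta$. They then hold for the realized partition, however it was chosen.

Since $\mathcal F_\Theta\subseteq\mathcal F$,
$$
\hat g(\tilde\lambda)\ge\tilde P(\epsilon)-\sup_{\phi\in\mathcal F}\langle-\tilde w,Z(\phi)\rangle\ge\tilde P(\epsilon)-\mathfrak C_n-B\sqrt\Lambda\|\tilde w\|_n.
$$
Let $f\in\mathcal W$ satisfy (5) at $\lambda^\star$. By (4) and Lemma 2(b),
$$
\hat g(\lambda^\star)\le\mathcal L(f,\lambda^\star)+\langle w^\star,Z(f)\rangle\le\tilde g(\lambda^\star)+M\nu\|w^\star\|_1+B(1+\sqrt\Lambda)\|w^\star\|_n.
$$
The theorem follows from $\hat g(\tilde\lambda)\le\hat g(\lambda^\star)$ and $\Lambda\ge1$. ∎

For the claim about $\Delta$ in Section 3.1, let $f$ be a witness of the point with margin $s_0$. On the same event $|Z_k(f)|\le B\sqrt{\Lambda/n_k}$, so $\hat L_k(f)\le\epsilon_k-s_0/2$ for $k<t$. Thus $\hat g(\lambda)\le B-s_0\|\lambda\|_1/2$, while $\hat g(0)\ge0$. As $\hat g$ is continuous, maximizers exist and have $\ell_1$-norm at most $2B/s_0$. The same argument for $\tilde g$ gives $\|\tilde\lambda\|_1\le B/s_0$.

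### A.5 Proof of Theorem 2

Let $\psi$ minimize $\mathcal L(\cdot,\lambda)$ over $\mathcal F$, let $\phi\in\mathcal F$, and let $A$ be as in Assumption 5. Along the segment from $\psi$ to $\phi$, the difference quotients of the loss lie in $[-K,B]$ and converge to $A$. Dominated convergence gives
$$
\sum_kw_k\mathbb E_{\mathfrak D_k}A\ge0. \tag{6}
$$

**Lemma 3.** *With $X=\ell(\phi(x),y)-\ell(\psi(x),y)$, we have $\sum_kw_k\mathbb E_{\mathfrak D_k}X^2\le3K\big(\mathcal L(\phi,\lambda)-\tilde g(\lambda)\big)$.*

**Proof.** Assumption 5 gives $X-A\ge A^2/K\ge0$. Therefore
$$
X^2=XA+X(X-A)\le\tfrac12X^2+\tfrac12A^2+B(X-A),
$$
and so $X^2\le(K+2B)(X-A)\le3K(X-A)$. Take weighted expectations and use (6). ∎

**Lemma 4.** *For deterministic $n$, with probability at least $1-e^{-\alpha}$,*
$$
T:=\hat{\mathcal L}(\tilde\phi,\tilde\lambda)-\inf_{\phi\in\mathcal F}\hat{\mathcal L}(\phi,\tilde\lambda)\le16K[\tilde w]_n(d/2+\alpha).
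$$

**Proof.** Index all samples by $i$, and put $a_i=\tilde w_k/n_k$ if sample $i$ belongs to task $k$. The map $A_i(h)=\langle\nabla\ell(\tilde\phi(x_i),y_i),h(x_i)\rangle$ is linear in $h$. Let $\chi(r)=r+r^2/(2K)$. With $h$ ranging over $\mathcal F-\tilde\phi$, Assumption 5 and (6) give
$$
T\le\sup_h\sum_ia_i\Big[-A_i-\frac{A_i^2}K\Big]\le\sup_h\sum_ia_i\Big[\mathbb E\chi(A_i)-\chi(A_i)-\frac{\mathbb EA_i^2+A_i^2}{2K}\Big].
$$

*Symmetrization.* Introduce an independent copy of the sample by Jensen's inequality. Swapping a sample with its copy leaves the quadratic term unchanged, so we may insert independent uniform signs $\xi_i$. Splitting the supremum and applying Cauchy–Schwarz gives, for $\beta>0$,
$$
\mathbb Ee^{\beta T}\le\mathbb E\exp\Big(2\beta\sup_h\sum_ia_i\Big[\xi_i\chi(A_i)-\frac{A_i^2}{2K}\Big]\Big). \tag{7}
$$

*Contraction.* Replacing $\chi(A_i)$ by $2A_i$, one index at a time, cannot decrease the right side of (7). To see this, condition on everything except $\xi_i$, and let $F(h)$ collect the terms without $\xi_i$. Put
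$$
U_\pm=\sup_h\{F\pm a_i\chi(A_i)\},\qquad U'_\pm=\sup_h\{F\pm2a_iA_i\}.
$$
On $[-K,K]$ the function $\chi$ is $2$-Lipschitz and vanishes at zero. Hence $\max U_\pm\le\max U'_\pm$ and $U_++U_-\le U'_++U'_-$. These two inequalities imply $\Phi(U_+)+\Phi(U_-)\le\Phi(U'_+)+\Phi(U'_-)$ for every increasing convex $\Phi$.

*Projection.* The vectors $(\sqrt{a_i}A_i(h))_i$ lie in a subspace of dimension at most $d$. Let $\Pi$ be the orthogonal projection onto it, and let $\bar\xi=(\sqrt{a_i}\xi_i)_i$. Completing the square bounds the contracted supremum by $2K\|\Pi\bar\xi\|_2^2$. Choose $\beta=1/(16K[\tilde w]_n)$ and let $G$ be a standard Gaussian vector. Since $a_i\le[\tilde w]_n$,
$$
\mathbb Ee^{\beta T}\le\mathbb E\exp\frac{\|\Pi\bar\xi\|_2^2}{4[\tilde w]_n}=\mathbb E\exp\frac{\langle\Pi G,\bar\xi\rangle}{\sqrt{2[\tilde w]_n}}\le\mathbb Ee^{\|\Pi G\|_2^2/4}\le2^{d/2}.
$$
Markov's inequality finishes the proof. ∎

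**Proof of Theorem 2.** Take $\alpha=\Lambda-t$. For every deterministic partition, apply Lemma 4, Lemma 2(b) to $\tilde\phi$, and Lemma 2(c) to every $f\in\mathcal W$. These events hold together with probability at least $1-\delta$.

Write $\omega=\omega(\lambda^\star)$. Let $f\in\mathcal W$ satisfy (5) at $\lambda^\star$, and put $r=\mathcal L(f,\lambda^\star)-\tilde g(\lambda^\star)$. Then
$$
\tilde P(\epsilon)+\langle\tilde w,Z(\tilde\phi)\rangle-T\le\hat g(\tilde\lambda)\le\hat g(\lambda^\star)\le\tilde g(\lambda^\star)+r+\langle w^\star,Z(f)\rangle .
$$
Rearranging gives
$$
\omega\le r+T+\langle w^\star-\tilde w,Z(\tilde\phi)\rangle+\langle w^\star,Z(f)-Z(\tilde\phi)\rangle. \tag{8}
$$
The first inner product is at most $B\sqrt\Lambda\|w^\star-\tilde w\|_n$. By Lemma 2(c), the second is at most
$$
\frac1{12K}\sum_kw_k^\star V_k(f)+12K\Lambda[w^\star]_n .
$$

Feasibility of $\tilde\phi$ gives $\mathcal L(\tilde\phi,\lambda^\star)-\tilde g(\lambda^\star)\le\omega$. Apply Lemma 3 at $\lambda^\star$ to both $f$ and $\tilde\phi$, and use $(X-X')^2\le2X^2+2X'^2$. This yields $\sum_kw^\star_kV_k(f)\le6K(r+\omega)$. Substituting in (8) and absorbing $\omega/2$, we get
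$$
\omega\le3r+2T+24K\Lambda[w^\star]_n+2B\sqrt\Lambda\|w^\star-\tilde w\|_n .
$$
The first claim follows from (5), Lemma 4 and $B\le K$.

Under strong concavity, Proposition 1 gives
$$
2B\sqrt\Lambda\|w^\star-\tilde w\|_n\le2B\sqrt{\frac{2\omega\Lambda}{\mu n_{\min}}}\le\frac\omega2+\frac{4B^2\Lambda}{\mu n_{\min}}.
$$
Absorb $\omega/2$ again, and use $[\tilde w]_n,[w^\star]_n\le(1+\Delta)/n_{\min}$. ∎

### A.6 Proof of Theorem 3

We build problems with a hidden sign $s\in\{\pm1\}$. An accurate multiplier reveals $s$, but the samples cannot. Put $\sigma=\rho/640$. Below, "small" means smaller than a threshold that depends only on $\bar\lambda$ and $t$.

**Step 1: The common structure.** Use the Huber loss
$$
\ell(z,y)=\begin{cases}(z-y)^2,&|z-y|\le2,\\4|z-y|-4,&\text{otherwise,}\end{cases}
$$
with predictions in $[-1,1]$. For labels $\pm1$ it is the square loss, which satisfies Assumption 5 with $K=16$. For labels $\pm3$ it equals $8-4z\operatorname{sgn}y$. With the supremum norm we can take $(B,M,R)=(12,4,1)$.

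Fix $i<t$ with $b:=\bar\lambda_i>0$, and set
$$
m=\frac1{4(1+b)},\quad\tau=\min\Big\{\frac1{4t},\frac m{192b}\Big\},\quad a=\sqrt{\frac\sigma{96mb}},\quad\eta=\frac\sigma{8ma}=\sqrt{\frac{3\sigma b}{2m}}.
$$
For small $\sigma$ we have $a\le1$ and $\eta\le b/2$.

The inputs are $x_0,\dots,x_t$ together with $D=d-t$ *signal inputs*. Note that $D\ge d/2\ge200$. A predictor in $\mathcal F$ takes the following values:

- $au$ at $x_0$, where $u\in[-1,1]$;
- any $z_k\in[-1,1]$ at $x_k$, for $1\le k<t$;
- $0$ at $x_t$;
- a vector $f\in\mathcal G(u)\subseteq[-1,1]^D$ on the signal inputs.

The nonempty sets $\mathcal G(u)$ are chosen in Step 4 and have a compact convex graph. Thus $\mathcal F$ is compact, convex and contained in a $d$-dimensional space.

For each $k<t$, task $k$ puts mass $\tau$ on $(x_k,-1)$ and task $t$ puts mass $\tau$ on $(x_k,1)$. Task $i$ puts mass $m$ on $(x_0,-1)$ and task $t$ puts mass $mb$ on $(x_0,1)$. Certain *signal tasks*, all with $\bar w_k>0$, spread mass $1/2$ uniformly over the signal inputs. All remaining mass goes to $(x_t,1)$.

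Write $v=(1-su)/2\in[0,1]$. Step 4 will ensure the following property.

**(S)** For each $u$, a single $f\in\mathcal G(u)$ minimizes the signal part of every risk. The minimal values are $r_k+q_k(v)$, where $r_k$ and $q_k$ are the same for all problems in the family. They satisfy $q_k\ge0$, $q_k(0)=0$, $q_k\equiv0$ if $\bar w_k=0$, and $\sum_k\bar w_kq_k(v)\ge\sigma v^2$.

Let $o_k$ be the mass of task $k$ at $x_t$. The tolerances, common to the family, are
$$
\epsilon_k=\frac{4\tau}{(1+\bar\lambda_k)^2}+r_k+o_k+m(1+a^2)\mathbf 1_{k=i}.
$$
At $z_k=-1$, $u=s$ and the minimizing $f$, we have $L_k-\epsilon_k=-4\tau/(1+\bar\lambda_k)^2+2mas\mathbf 1_{k=i}$. This is negative for small $\sigma$, so strict feasibility holds.

**Step 2: An accurate multiplier reveals the sign.** We have $\min_{|z|\le1}\{\lambda_k(z+1)^2+(z-1)^2\}=4\lambda_k/(1+\lambda_k)$. Hence $\tilde g$ equals, up to an additive constant,
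$$
G_s(\lambda)=H(\lambda)+\min_{|u|\le1}\Big\{2ma(\lambda_i-b)u-ma^2(\lambda_i+b)(1-u^2)+\sum_kw_kq_k(v)\Big\},
$$
where
$$
H(\lambda)=-4\tau\sum_{k<t}\frac{(\lambda_k-\bar\lambda_k)^2}{(1+\lambda_k)(1+\bar\lambda_k)^2}.
$$
The minimum is concave in $\lambda$, and $H$ has diagonal Hessian with entries $-8\tau/(1+\lambda_k)^3$. This proves the strong concavity claim and the uniqueness of $\tilde\lambda$.

Choosing $u=s$ gives
$$
G_s(\lambda)\le H(\lambda)+2mas(\lambda_i-b). \tag{9}
$$
Now take $\lambda=\bar\lambda+s\eta e_i$. There $w\ge\bar w/2$, $H(\lambda)\ge-4\tau\eta^2\ge-\sigma/32$, and $ma^2(\lambda_i+b)\le3mba^2=\sigma/32$. Also $2ma(\lambda_i-b)u=\frac\sigma4(1-2v)$. Therefore
$$
\max G_s\ge-\frac\sigma{16}+\min_v\Big\{\frac\sigma4(1-2v)+\frac\sigma2v^2\Big\}=\frac\sigma{16}. \tag{10}
$$

Since $H\le0$, (9) and (10) imply
$$
s(\tilde\lambda_i-b)\ge\eta/4,\qquad-H(\tilde\lambda)\le2ma|\tilde\lambda_i-b|.
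$$
Keeping only the $i$-th term of $H$ gives $|\tilde\lambda_i-b|/(1+\tilde\lambda_i)\le ma(1+b)^2/(2\tau)$. As $\sigma\to0$, it follows that $\tilde\lambda_i\to b$, then that $H(\tilde\lambda)\to0$, and so that $\tilde\lambda\to\bar\lambda$. The speed depends only on $\bar\lambda$ and $t$. If $\bar\lambda_k=0$, then $\lambda_k$ occurs only in $H$, so $\tilde\lambda_k=0$. Hence $\bar\lambda/2\le\tilde\lambda\le2\bar\lambda$ for small $\sigma$.

The same inequalities show that
$$
s(\hat\lambda_i-b)\le0\quad\Longrightarrow\quad\omega(\hat\lambda)\ge\frac\sigma{16}\ \text{ and }\ \|\hat\lambda-\tilde\lambda\|_2\ge\frac\eta4. \tag{11}
$$
These are the two bounds of the theorem, because $\sigma/16=\rho/10240$ and $\eta/4=c_1\sqrt\rho$ for a suitable $c_1$.

**Step 3: Two codes that the samples cannot distinguish.** Let $\beta_k\in[0,1]$ satisfy $\sum_kn_k\beta_k^2\le D/40$. For $c\in\{\pm1\}^D$, let $\mathbb P_c$ be the law of the data when the sign of the label of task $k$ at signal input $j$ has mean $\beta_kc_j$.

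We claim that there are lists $\mathcal C_+,\mathcal C_-$ of such vectors with two properties:

- $\langle c,c'\rangle\le D/2$ for all $c\in\mathcal C_+$ and $c'\in\mathcal C_-$;
- the uniform mixtures of $\mathbb P_c$ over the two lists are within total variation $1/4$.

Draw $J=\lceil e^{D/20}\rceil$ independent uniform vectors for each list. By Hoeffding's inequality, the first property fails with probability at most $J^2e^{-D/8}\le4e^{-D/40}<0.03$.

For the second, let $\mathbb P_0$ be the law with fair signs, and let $Q_c=d\mathbb P_c/d\mathbb P_0$. Then $\mathbb E_0Q_c^2\le\prod_k(1+\beta_k^2)^{n_k}\le e^{D/40}$. Let $\bar Q_\pm$ be the averages of $Q_c$ over the lists. For fixed data they are independent and have the same mean. Hence
$$
\mathbb E\,\mathrm{TV}\le\tfrac12\big(\mathbb E\,\mathbb E_0(\bar Q_+-\bar Q_-)^2\big)^{1/2}\le\tfrac12\big(2e^{D/40}/J\big)^{1/2}<0.06 .
$$
By Markov's inequality the second property fails with probability less than $0.24$. This proves the claim.

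Define
$$
\mathcal K_\pm=\operatorname{conv}\big(\mathcal C_\pm\cup[-\tfrac12,\tfrac12]^D\big),\qquad\mathcal K(u)=\tfrac{1+u}2\mathcal K_++\tfrac{1-u}2\mathcal K_-.
$$
The graph of $\mathcal K(\cdot)$ is the convex hull of $\{1\}\times\mathcal K_+$ and $\{-1\}\times\mathcal K_-$. Let $c\in\mathcal C_s$. The maximum of $\langle c,f\rangle/D$ is $1$ on $\mathcal K_s$, attained at $c$, and $1/2$ on $\mathcal K_{-s}$, attained at $c/2$. Therefore
$$
\max_{f\in\mathcal K(u)}\frac{\langle c,f\rangle}D=1-\frac v2,\qquad\text{attained at }f=\Big(1-\frac v2\Big)c. \tag{12}
$$

**Step 4: The three families.** In cases (i) and (ii), the problems are indexed by $s$ and $c\in\mathcal C_s$. The class $\mathcal F_\Theta=\mathcal F$ is the same for all of them.

*Case (i).* Every task with $\bar w_k>0$ is a signal task, with labels $\pm3$. Take $\mathcal G(u)=\mathcal K(u)$ and
$$
\beta_k=\sqrt{D/40}\ \frac{\bar w_k}{n_k\|\bar w\|_n}.
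$$
Then $\sum_kn_k\beta_k^2=D/40$. For a signal task, $\beta_k\le\sqrt{d/n_k}\le\rho/\bar w_k$, which is at most $1$ for small $\rho$. The signal part of its risk is $4-2\beta_k\langle c,f\rangle/D$. By (12), $q_k(v)=\beta_kv$. Thus $\sum_k\bar w_kq_k(v)=v\sqrt{D/40}\,\|\bar w\|_n\ge\sigma v^2$, and (S) holds.

*Case (ii).* The only signal task is a task $k$ with $\bar w_k/n_k=[\bar w]_n$, and its labels are $\pm1$. Take $\beta_k^2=D/(40n_k)$, which is at most $\rho/\bar w_k\le1$ for small $\rho$. Take $\mathcal G(u)=\beta_k\mathcal K(u)$. The signal part of the risk is
$$
\tfrac12\big(\|f-\beta_kc\|_2^2/D+1-\beta_k^2\big).
$$
By (12) and Cauchy–Schwarz, $\|f-\beta_kc\|_2^2/D\ge\beta_k^2v^2/4$, with equality at $f=\beta_k(1-v/2)c$. So $q_k(v)=\beta_k^2v^2/8$ and $\bar w_kq_k(v)=D[\bar w]_nv^2/320\ge\sigma v^2$. Again (S) holds.

*Case (iii).* There are two problems, indexed by $s$, with the same data distribution. Every task with $\bar w_k>0$ is a signal task, with label $1$. For small $\rho$ we have $\nu\le1$. Let $\mathcal G(u)$ consist of the constant vectors with value in $[0,\nu(1-v)]$, and let $\mathcal F_\Theta$ consist of the predictors with $f=0$.

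The class $\mathcal F_\Theta$ does not depend on $s$. It approximates $\mathcal F$ within $\nu$ in supremum norm, so Assumption 2 holds. The minimal signal risk is $\frac12(1-\nu+\nu v)^2$. Hence $q_k(v)=\nu(1-\nu)v+\nu^2v^2/2\ge\nu v^2/2$, and (S) holds.

**Step 5: Testing.** In each case, let $\mathbb P_\pm$ be the uniform mixture of the data laws over the problems with $s=\pm1$. All other inputs to the estimator are common to the family, and $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/4$. Therefore
$$
\mathbb P_+(\hat\lambda_i\le b)+\mathbb P_-(\hat\lambda_i\ge b)\ge\tfrac34 .
$$
On some problem of the family, $s(\hat\lambda_i-b)\le0$ thus has probability at least $3/8$. Now apply (11). ∎

### A.7 Proof of Proposition 2

Take a $1/2$-net of the Euclidean unit sphere of $\mathbb R^t$ with at most $5^t$ points. For each net point $u$, apply Lemma 2(a) with $v=(u_k\sqrt{n_k})_k$ and $\alpha=\log(5^t/\delta)$. Here $\|v\|_n=1$. The norm of a vector is at most twice its largest inner product with a net point. So, with probability at least $1-\delta$, we have $\sum_kn_kZ_k(\phi)^2\le\kappa^2$ for all $\phi\in\mathcal F$.

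Let $g^\circ$ be the penalized objective. By (4) and Assumption 2, for all $\lambda\ge0$,
$$
\tilde g(\lambda)-M\nu\|w\|_1-2\kappa\|w\|_n\le g^\circ(\lambda)\le\tilde g(\lambda).
$$
Strict feasibility makes $\tilde g(\lambda)\to-\infty$ as $\|\lambda\|_1\to\infty$, so the continuous function $g^\circ$ attains its maximum. Finally, $\tilde g(\lambda^\circ)\ge g^\circ(\lambda^\circ)\ge g^\circ(\tilde\lambda)$, and the left inequality at $\tilde\lambda$ gives the claim. ∎
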